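# How Much Can One Precedent Matter? Sharp Worst-Case Bounds for Second-Order Induction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Argenziano and Gilboa show that a precedent can affect beliefs by changing which variables agents consider relevant. We determine the worst-case size of this effect in their binary model, where agents choose among $m$ variables by leave-one-out cross-validation, at no cost per variable. When outcomes are a function of the variables, there is a critical horizon of order $\lambda^m/m^\gamma$, with $\lambda\approx3.417$ and $\gamma\approx0.181$. For long histories well below this horizon, changing one outcome can turn an agent who is almost always confidently wrong into one who is almost always right. Well above it, the agent is close to the truth in almost all periods of every such history. The lower bound is built from an error-correcting code. When outcomes are unrestricted, the largest total effect of one outcome on $T$ beliefs is of order $\min\{T,2^m\sqrt T\}$. With a fixed similarity function it is at most $1+\ln T$.

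## 1 Introduction

### 1.1 A Motivating Example

A repair shop classifies its jobs by ten binary attributes. It has handled each of the 1,024 kinds of job 10,000 times. One kind has always ended in failure, and all the others in success. A new mechanic is hired. She does each easy kind once and the hard kind 255 times, and she never fails. Will customers expect her to succeed at the next hard job?

Suppose that they reason as in Argenziano and Gilboa (2018a, henceforth AG). They predict by the frequency of success in similar cases, and they choose the variables that define similarity so as to minimize leave-one-out squared error. AG call this choice *second-order induction*. Dropping any of the ten attributes produces an error of at least 5,000. Using all ten, together with an indicator for the new mechanic, leaves 1,023 cases with no comparable case, at a cost of $1023/4=255.75$. Dropping the indicator alone costs less than 255. The customers therefore disregard the mechanic's identity, and put her chances below 2.5%.

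Had the indicator been the only variable, two successes would have sufficed (AG, Proposition 1). The presence of other variables can thus greatly delay the recognition of a regularity. It may also extend the time during which a single case can decide what is recognized.

### 1.2 The Reach of a Precedent

AG's results concern the inclusion of one variable when no others are in use. We ask how far the influence of a precedent can extend when there are $m$ variables and the similarity function is chosen anew in every period. To this end we compare two histories that differ only in the outcome of their first case.

Our main result deals with deterministic histories, in which identical circumstances always lead to identical outcomes. An agent who always used all the variables would err at most $2^m$ times. We show that the worst-case number of large errors under second-order induction is, up to constant factors,

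$$\lambda^m/m^\gamma,\qquad \lambda\approx3.417,\quad\gamma\approx0.181.$$

Further, there are histories of this order of length in which nearly every period is such an error, and in which changing the first outcome removes nearly all the errors. The circumstances of that first case never recur.

We then allow arbitrary outcomes, and show that the largest total change in beliefs over $T$ periods is of order $\min\{T,2^m\sqrt T\}$. Both results are worst-case statements about the binary model with no cost of variables. Neither depends on how ties are broken.

### 1.3 Related Literature

Estimating a similarity function from data was proposed by Gilboa, Lieberman, and Schmeidler (2006). The closest work to ours is AG (see also Argenziano and Gilboa, 2023). Argenziano and Gilboa (2018b, 2019) allow many variables, and study uniqueness, computational complexity, and convergence under independent sampling. We know of no earlier matching bounds on the number of errors, or on the cumulative effect of one case, in this model.

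Cross-validation is known to act as a penalty on the number of parameters (Stone, 1977), and Lemma 1 is an elementary instance of this fact. The sensitivity of variable selection to small changes in the data was stressed by Breiman (1996).

Worst-case mistake bounds go back to Littlestone (1988). Kozachinskiy and Steifer (2023) prove an exponential lower bound for learners whose hypotheses are supplied by an adversarial oracle. In our setting the agent chooses the hypothesis, and errs repeatedly on cases she has already seen.

Our construction borrows two ideas. One is the standard way to defeat a forecaster who follows the best-performing expert, which is to refute the experts in rotation (see Cesa-Bianchi and Lugosi, 2006). The other is the argument for good random linear codes (Elias, 1955).

Section 2 presents the model and the results for deterministic histories. Section 3 treats arbitrary outcomes, and Section 4 discusses interpretation and scope. Proofs are in the Appendix.

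## 2 Second-Order Induction over Time

### 2.1 Beliefs and Histories

Let $M=\{1,\dots,m\}$. A *case* consists of a *type* $x\in\{0,1\}^m$ and an outcome $y\in\{0,1\}$, called a success if $y=1$ and a failure otherwise. A set $J\subseteq M$ divides a database of cases into *bins*, where two cases share a bin if their types agree on $J$. Let $p^J(x)$ be the frequency of successes in the bin of $x$, or $1/2$ if that bin is empty.

Let $SSE(J)$ be the sum of squared errors obtained when each case is predicted in this way from all the others. A bin with a single case contributes $1/4$. A bin with $a$ successes and $b$ failures, $a+b\ge2$, contributes

$$g(a,b)=\frac{ab(a+b)}{(a+b-1)^2}.$$

A *history* is a sequence $h=((x_t,y_t))_{t\le T}$. In period $t$ the database consists of the first $t-1$ cases. The agent selects a minimizer $J_t$ of $SSE$ and holds the belief $p_t=p^{J_t}(x_t)$. A history is *deterministic* if $y_t=f(x_t)$ for some function $f$ and all $t$.

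Histories $h$ and $h'$ are *twins* if they differ only in that $y_1=0$ and $y_1'=1$. We regard the first case of $h'$ as the precedent, and define its *total effect* by

$$I(h,h')=\sum_{t\le T}|p_t-p_t'|.$$

If $J$ were fixed, the two beliefs would differ only in the precedent's bin, and by $1/n$ when that bin holds $n$ cases. The total effect would then be at most $1+\ln T$.

### 2.2 How Long Can a Regularity Be Missed?

Consider an agent who ignores about $d$ variables in a deterministic history. Two forces limit her errors. First, the penalty that cross-validation attaches to one more variable is at most of order $2^{m-d}$. An error that such a variable would correct cannot be repeated much more often than that. Second, $SSE(M)\le2^m/4$, so that each set of variables can be badly wrong only about $2^m$ times before it is abandoned for good. There are

$$V(m,d)=\sum_{i\le d}\binom mi$$

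sets that ignore at most $d$ variables, and together they allow about $V(m,d)$ errors per type.

The first limit falls with $d$ and the second rises. Let $d(m)$ be the largest $d$ with $V(m,d)\le2^{m-d}$, and define

$$\Lambda(m)=2^{2m-d(m)}.$$

Let $H$ be the binary entropy function, and let $\delta\approx0.2271$ be the solution of $\delta+H(\delta)=1$ in $(0,1/2)$. Then

$$\Lambda(m)=\Theta\!\left(\lambda^m/m^\gamma\right),\qquad \lambda=2^{2-\delta},\qquad \gamma=\frac1{2(1+H'(\delta))}.\tag{1}$$

**Proposition 1** *Let $m\ge1$ and $0<\varepsilon\le1$. In every deterministic history, and however ties are broken, at most $10\Lambda(m)/\varepsilon^2$ periods satisfy $|p_t-y_t|\ge\varepsilon$.*

### 2.3 Reversing Almost All Beliefs

Our main result is that, for fixed $\varepsilon$, this bound is attained up to a constant factor, and that a single case can be responsible for almost all the errors.

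**Proposition 2** *There is a constant $\kappa>0$ with the following property. For every $0<\varepsilon\le1/4$ and all sufficiently large $m$, there are deterministic twins $h,h'$ of length $T\ge\kappa\varepsilon\Lambda(m)$ such that, in all but $2^{-m/6}T$ periods, the minimizer of $SSE$ is unique in both histories and*

$$y_t=1,\qquad p_t<\varepsilon,\qquad p_t'=1.$$

The construction places failures at the words of a linear code. Each word is surrounded by successful types at distance about $d(m)$. Many sets of variables are nearly tied, and each of them confuses the word with exactly one of these types. Nature always presents the type that the current leader gets wrong.

Eventually this evidence would favor a finer similarity function. Before it does, Nature presents many successes adjacent to the word. Every set other than $M$ now misfits the word's failures about equally, so the evidence for a finer set is erased, and the process restarts at another word. A good code allows this to continue until a constant fraction of all types have been used.

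All along, unrelated cases of new types keep $SSE(M)$ slightly above the minimum. The precedent is an exception that only $M$ can isolate. It adds more than 1 to the error of each rival, and this is enough to put $M$ in the lead.

Together, the two propositions identify a threshold. Let $E(m,T)$ be the largest average effect $I(h,h')/T$ over deterministic twins of length $T$ and over ways of breaking ties.

**Corollary 1** *Let $T\to\infty$, with $m$ allowed to depend on $T$. Then:*

*(i) if $T/\Lambda(m)\to0$, then $E(m,T)\to1$;*

*(ii) if $T/\Lambda(m)\to\infty$, then $E(m,T)\to0$.*

Thus about $\log_\lambda T$ binary variables are both necessary and sufficient for one case to be able to reverse almost all of $T$ beliefs in a deterministic history.

## 3 Noisy Histories

When one type can have both outcomes, a difference between frequencies can be created and then undone. Errors are no longer limited by a bound on $SSE(M)$, and the critical horizon rises to order $4^m$. In this case we obtain the order of the total effect at every horizon.

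**Proposition 3** *There is a constant $\kappa'>0$ such that, for all $m\ge1$ and $T\ge2$, and however ties are broken:*

*(i) all twins of length $T$ satisfy $I(h,h')\le\min\{T,\,10\cdot2^m\sqrt T\}$;*

*(ii) some twins of length $T$ satisfy $I(h,h')\ge\kappa'\min\{T,\,2^m\sqrt T\}$.*

The proposition includes $m=1$, the setting of AG's results. Already there, learning the similarity function raises the largest total effect of a precedent from order $\log T$ to order $\sqrt T$.

## 4 Discussion

### 4.1 Equilibrium Selection

In AG's revolution game, the Similarity-Nash equilibrium has everyone join when $p_t>1/2$ and no one join when $p_t<1/2$. The twins of Proposition 2 therefore select opposite equilibria in almost every period, with the players' beliefs far from the point of indifference. This is a statement about the selection rule as a function of history. Every sequence of outcomes has positive probability in that game, but we do not claim that these sequences are likely.

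### 4.2 The Order of Cases

Proposition 2 requires a carefully arranged history. Suppose instead that types are drawn independently from a distribution $\mu$, and that $y=f(x)$. After $n\ge1$ cases, let $n(x)$ be the number of cases of type $x$. By Lemma 1 below, an optimal $J$ satisfies

$$\sum_x n(x)\left(p^J(x)-f(x)\right)^2\le SSE(M)\le 2^m/4.$$

Types with $n(x)\ge n\mu(x)/2$ thus contribute at most $2^m/(2n)$ to the next expected squared error. By Chebyshev's inequality, the other types contribute at most $4\cdot2^m/n$. The expected total squared error is therefore $O(2^m\log T)$.

### 4.3 Other Similarity Models

Argenziano and Gilboa (2018b) also consider continuous weights and a cost per variable. Our results do not cover these variants, and their critical horizons remain open.

## 5 Appendix: Proofs

For a database, let $n(x)$ be the number of cases of type $x$, and let

$$R(J)=\sum_i\left(y_i-p^J(x_i)\right)^2$$

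be the sum of squared errors when no case is left out. A bin with $a$ successes and $b$ failures contributes $ab/(a+b)$ to $R(J)$.

**Lemma 1** *Let $J\subseteq K\subseteq M$.*

*(i) $R(J)\le SSE(J)\le R(J)+\frac32 2^{|J|}$.*

*(ii) Adding a case $(x,y)$ to a bin of $s$ cases raises $R(J)$ by $\frac s{s+1}(y-p^J(x))^2$.*

*(iii) $R(J)-R(K)=\sum_x n(x)(p^J(x)-p^K(x))^2$. If $J$ minimizes $SSE$, this sum is at most $\frac32 2^{|K|}$.*

**Proof:** A bin with one case contributes $1/4$ to $SSE(J)-R(J)$. A bin with $s=a+b\ge2$ cases contributes

$$0\le\frac{ab}{s}\cdot\frac{2s-1}{(s-1)^2}\le\frac{s(2s-1)}{4(s-1)^2}\le\frac32 .$$

This gives (i). Part (ii) is the updating formula for a sum of squared deviations, and the identity in (iii) is the decomposition of variance. For an optimal $J$ we have $R(J)\le SSE(J)\le SSE(K)\le R(K)+\frac32 2^{|K|}$. □

**Proof of (1):**

For $m/5\le d\le m/4$, the ratios of successive binomial coefficients give

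$$V(m,d)\le\tfrac32\tbinom md,\qquad V(m,d+1)\le\tfrac{11}2\tbinom md.\tag{2}$$

By Stirling's formula, $\log_2V(m,d)=mH(d/m)-\frac12\log_2m+O(1)$ in this range. Since $2^dV(m,d)$ increases in $d$ and $1/5<\delta<1/4$, we have $d(m)/m\to\delta$. By (2) and the maximality of $d(m)$,

$$d(m)+mH(d(m)/m)-\tfrac12\log_2m=m+O(1).$$

Expanding $H$ around $\delta$ yields $d(m)=\delta m+\gamma\log_2m+O(1)$, which is (1). □

We also note that $V(m+1,d)\le2V(m,d)$. Hence $d(m)$ is non-decreasing and $\Lambda(m+1)\le4\Lambda(m)$.

**Proof of Proposition 1:**

Write $d=d(m)$ and $\Lambda=\Lambda(m)$. At most $2^m\le\Lambda$ periods present a new type. In any other period with $|p_t-y_t|\ge\varepsilon$, choose $K\supseteq J_t$ with $|K|=\max\{|J_t|,m-d\}$.

*Case 1: $|p^K(x_t)-y_t|\ge\varepsilon/2$.* Since the history is deterministic, at the start of the period

$$R(K)\le R(J_t)\le SSE(J_t)\le SSE(M)\le2^m/4.$$

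By Lemma 1(ii), $R(K)$ never decreases, and in this period it rises by at least $\varepsilon^2/8$. A given $K$ is therefore chosen in at most $1+2^{m+1}/\varepsilon^2\le3\cdot2^m/\varepsilon^2$ such periods. There are $V(m,d)\le2^{m-d}$ possible sets $K$, so this case occurs at most $3\Lambda/\varepsilon^2$ times.

*Case 2: $|p^K(x_t)-y_t|<\varepsilon/2$.* Then $|p^K(x_t)-p_t|>\varepsilon/2$. In particular $K\ne J_t$, so $|K|=m-d$. Lemma 1(iii) gives $1\le n(x_t)\le6\cdot2^{m-d}/\varepsilon^2$. Summing over the $2^m$ types, this case occurs at most $6\Lambda/\varepsilon^2$ times. □

**Proof of Proposition 2:**

Set

$$k=m-4,\quad d=d(k),\quad q=2^k,\quad B=2^{k-d},\quad L=B/8,\quad W=\lfloor\varepsilon L\rfloor.$$

Throughout, $m$ is large given $\varepsilon$, and in particular $k/5\le d\le k/4$. Note that $qB=\Lambda(k)\ge\Lambda(m)/256$. Since $V(k,d)\le B<2V(k,d+1)$, (2) gives

$$B/11\le\tbinom kd\le B,\qquad V(k,d+1)\le6B.$$

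We identify the values of the first $k$ variables with subsets of $\{1,\dots,k\}$. These form a vector space over $\mathbb F_2$, with $+$ denoting symmetric difference.

**Lemma 2** *There are a subspace $\mathcal C$ consisting of $2^{d-2}$ sets of even size, and distinct sets $F_1,\dots,F_N$ of size $d$, with $B/22\le N\le B$, that have the following property. Let $c,c'\in\mathcal C$, and let $A$ be empty, a singleton, or one of $F_1,\dots,F_N$. If $c+c'+A\subseteq F_i$ for some $i$, then $c=c'$.*

**Proof:** Choose a linear map $\mathbb F_2^k\to\mathbb F_2^{k-d+1}$ uniformly at random. A given set of size $d$ shares its image with another set of size at most $d$ with probability at most $V(k,d)/(2B)\le1/2$. Fix a map for which at least half the sets of size $d$ have no such collision, and call these sets $F_1,\dots,F_N$. The sets of even size in the kernel form a subspace of dimension at least $d-2$. Choose $\mathcal C$ inside it. Then

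$$|F_i+u|>d\quad\text{for all }i\text{ and all non-empty }u\in\mathcal C.\tag{3}$$

Suppose that $u=c+c'$ is non-empty and $u+A\subseteq F_i$. If $A=F_j$, this contradicts (3) for $F_j$. If $|A|\le1$, then $u$ has at most one element outside $F_i$. As $|u|\ge2$, it has at least one element inside $F_i$. Hence $|F_i+u|\le d$, again contradicting (3). □

*Step 1: The opening.* The last four variables divide the types into sixteen *compartments*. We describe $h$. Its first case is a failure at the set $\{1\}$ in a compartment called *control*. The following cases come next, in any order.

- *Guards.* In compartment $0000$, the set $\varnothing$ fails $2q$ times. In each of the four compartments adjacent to it, $\varnothing$ succeeds $2q$ times.
- *Control.* Every set of even size fails twice.
- *Parity.* Every set $z$ appears once, with outcome $|z|\bmod2$.
- *Filter.* The set $\varnothing$ fails $4B$ times. Every set of size $d$ or $d+1$, other than $F_1,\dots,F_N$, succeeds $4B$ times.
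- *Order.* The set $\varnothing$ fails once, and each $F_i$ succeeds $N+2-i$ times.

Control, parity, filter, order, and a further compartment called *main* are any five distinct compartments not used by the guards. Later cases are added only to main and to control. Those added to control are single failures at previously unseen sets of odd size. Let $\nu\le q/2$ be the number of odd sets seen there so far, including the first case.

For $F\subseteq\{1,\dots,k\}$, write $S(F)=SSE(M\setminus F)$ in history $h$. Under $M\setminus F$, sets $z,z'$ share a bin exactly when they are in the same compartment and $z+z'\subseteq F$. Thus $S(F)$ is a sum over compartments, to which the guards contribute nothing. Define

$$\pi(j)=\frac q4\left(1-2^{-j}\right)^{-2},\qquad \tau_i=1+\frac1{N+2-i}.$$

The contributions outside main are as follows.

| $F$ | Control | Parity | Filter | Order |
|---|---|---|---|---|
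| $\varnothing$ | $\nu/4$ | $q/4$ | $0$ | $1/4$ |
| $F_i$ | $0$ | $\pi(d)$ | $0$ | $\tau_i$ |
| non-empty, size below $d$ | $0$ | $\ge\pi(d-1)$ | $\ge0$ | $\ge0$ |
| any other | $0$ | $\ge q/4$ | $\ge2B$ | $\ge0$ |

Indeed, for $F\neq\varnothing$ each control bin holds at least two failures and no success, and each parity bin holds $2^{|F|}$ cases, half of them successes. A set in the last row contains a set that succeeds in the filter, so one filter bin has at least $4B$ cases of each outcome. The last column uses $g(a,1)=1+1/a$.

We have $1<\tau_1<\dots<\tau_N=3/2$. The function $(1-x)^{-2}$ has derivative at least 2 on $[0,1)$ and is at most $1+4x$ on $[0,1/4]$. Hence

$$\pi(d-1)\ge\pi(d)+B/2,\qquad q/4\le\pi(d)\le q/4+B.\tag{4}$$

*Step 2: The rounds.* With $v=a+L-1$,

$$g(a,L)=L-\frac{L(L-2)}v-\frac{L(L-1)}{v^2}.$$

Thus $g(a,L)$ is increasing in $a$ and smaller than $L$. For $a<W\le L/4$,

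$$g(a+1,L)-g(a,L)\ge\frac{L(L-2)}{(a+L)^2}\ge\frac12.\tag{5}$$

There is one round for each $c\in\mathcal C$. The round of $c$, when $r$ rounds have been completed, runs as follows. All cases are in main unless stated otherwise.

(a) The set $c$ fails $L$ times, and each $c+F_i$ succeeds twice.

(b) For each $a=2,\dots,W-1$ in turn, let
$$\Phi=\pi(d)+r\,g(dq+W,L)+g(a,L).$$
Add as few odd sets to control as are needed to make $S(\varnothing)>\Phi+3/2$. Then present one success at each of $c+F_1,\dots,c+F_N$, in this order. These $N$ periods are called *tests*.

(c) For each $j\le k$, the set $c+\{j\}$ succeeds $q$ times.

By Lemma 2, no set $c+F_i$ or $c+\{j\}$ belongs to $\mathcal C$. Hence $h$ is deterministic. So is its twin $h'$, because the first type never recurs.

During (b), every type seen in main has been seen at least twice, so $S(\varnothing)=(q+1+\nu)/4$. This quantity starts below $\Phi+3/2$ and moves in steps of $1/4$. The successive values of $\Phi$ increase, both within and across rounds. Therefore, in every test,

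$$\Phi+3/2<S(\varnothing)\le\Phi+7/4.\tag{6}$$

The supply of odd sets suffices. Using all of them would give $S(\varnothing)>3q/8$, whereas (4) and $|\mathcal C|L=q/32$ give $\Phi+7/4\le q/4+B+q/32+2<3q/8$.

*Step 3: Beliefs in $h$.* Consider the test at $c+F_i$, with the current values of $r$ and $a$. A set $J$ that omits one of the last four variables pools at least $2q$ successes with at least $2q$ failures. Then $SSE(J)\ge q>S(\varnothing)$. So only the sets $M\setminus F$ can be optimal.

Consider first $F=F_j$. By Lemma 2, the bin of a word $c'\in\mathcal C$ contains only cases from the round of $c'$. If that round has been completed, the bin holds $L$ failures and $dq+W$ successes. The bin of $c$ holds $L$ failures, together with $a$ successes if $j\ge i$ and $a+1$ successes if $j<i$. Every other non-empty bin in main consists of at least two successes. By (5),

$$S(F_j)=\Phi+\tau_j\quad(j\ge i),\qquad S(F_j)>\Phi+3/2\quad(j<i).$$

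Together with (6), this shows that $F_i$ does strictly better than $\varnothing$ and than every other $F_j$.

Now let $F$ be any other non-empty set, and fix $j\in F$. Delete all cases from main except, for each completed round $c'$, its $L$ failures and its $q$ successes at $c'+\{j\}$. Every remaining bin has successes and failures in the ratio $q:L$. By Lemma 1(i) and (ii), the contribution of main to $S(F)$ before the deletion is at least

$$\frac{rqL}{q+L}\ge rL-\frac{rL^2}q\ge(r-1)L.$$

By the table and (4), the other compartments contribute at least $\pi(d)+B/2$. On the other hand, $S(F_i)\le\pi(d)+(r+1)L+3/2$. Hence

$$S(F)-S(F_i)\ge B/2-2L-3/2=B/4-3/2>0.$$

The unique minimizer is therefore $M\setminus F_i$, and $p_t=a/(a+L)<\varepsilon$.

*Step 4: Beliefs in $h'$.* The first case is alone in its $M$-bin, so changing its outcome leaves $SSE(M)$ unchanged. Sets that omit one of the last four variables are excluded as before. For $F\ne\varnothing$, the first case shares its bin with $b\ge2$ failures, and the change adds $g(1,b)>1$ to the error. In a test, the error of $M\setminus F$ then exceeds

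$$S(F)+1\ge\Phi+\tau_i+1>\Phi+2.$$

By (6), $M$ is the unique minimizer. The type being tested has been seen before, always with success, so $p_t'=1$.

*Step 5: Counting.* The number of tests is

$$2^{d-2}N(W-2)\ge2^{d-2}\cdot\frac B{22}\cdot\frac{\varepsilon B}{16}=\frac{\varepsilon qB}{1408}.$$

This gives the bound on $T$. The opening and the additions to control take $O(q+B^2)$ periods. Parts (a) and (c) take $O(k2^dq)$ periods in total. The share of periods that are not tests is thus

$$O\!\left(\frac{2^{-d}+k2^{2d-k}}\varepsilon\right)=O\!\left(2^{-k/5}/\varepsilon\right),$$

which is below $2^{-m/6}$ for large $m$. □

**Proof of Corollary 1:**

Fix $\varepsilon\in(0,1/4]$. By Proposition 1, $|p_t-p_t'|\le2\varepsilon$ in all but $1+20\Lambda(m)/\varepsilon^2$ periods. As $\varepsilon$ is arbitrary, (ii) follows.

For (i), let $m'$ be the smallest positive integer with $\kappa\varepsilon\Lambda(m')\ge T$. Then $m'\to\infty$, and eventually $m'\le m$ and $T>\kappa\varepsilon\Lambda(m')/4$. Take the twins of Proposition 2 for $m'$. By Proposition 1 their length is $O(\Lambda(m'))$, so they have $o(T)$ exceptional periods. Truncate them to length $T$ and add $m-m'$ constant variables, which affect no belief. This gives $\liminf E(m,T)\ge1-\varepsilon$. □

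**Proof of Proposition 3:**

(i) Let $n_t$ be the number of earlier cases of type $x_t$. If $n_t\ge1$, Lemma 1(iii) with $K=M$ puts each belief within $\sqrt{3\cdot2^m/(2n_t)}$ of the frequency of success at $x_t$ in its own history. These two frequencies differ by at most $1/n_t$. Hence

$$|p_t-p_t'|\le5\sqrt{2^m/(n_t+1)},$$

and this holds trivially when $n_t=0$. By the Cauchy–Schwarz inequality over types, $\sum_t(n_t+1)^{-1/2}\le2\sqrt{2^mT}$. The bound follows.

(ii) Let $C$ be a large absolute constant, on which the implied constants below do not depend. It suffices to obtain an effect of $\Omega(2^m\sqrt T)$ when $T\ge C4^m$ and $m\ne2$. Indeed, constant variables can be added freely, so $m=2$ follows from $m=1$. If $4C\le T<C4^m$, use the largest $m'$ with $C4^{m'}\le T$. If $T<4C$, setting $x_2=x_1$ gives an effect of at least 1.

Let $k=\lfloor T/(3\cdot2^m)\rfloor$, so that $k/2^m$ is large. Group the types into pairs $(z,0),(z,1)$ with $z\in\{0,1\}^{m-1}$, and let $\Delta=SSE(M)-SSE(M\setminus\{m\})$.

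*The opening.* Suppose that $m\ge3$. The first case of $h$ is a failure at $(\mathbf 0,1)$. Then $(\mathbf 0,0)$ fails $k$ times, and $(z,0)$ succeeds $k$ times for each unit vector $z$. Call the remaining $2^{m-1}-m\ge2^{m-3}$ pairs *ordinary*, and give each of their types $k$ successes and $k$ failures. If $J$ omits some $j<m$, the sum in Lemma 1(iii) with $K=M$ is at least $k/2>\frac32 2^m$. Further cases will be added only to ordinary pairs, so only $M$ and $M\setminus\{m\}$ can be optimal in either twin.

If $m=1$, the only pair is ordinary and receives the same counts, beginning with a failure at type 1.

*The threshold.* Suppose that in an ordinary pair the type $(z,1)$ has $w$ successes and $l$ failures. Put $n=w+l\ge2k$ and $u=w-l$. Then

$$g(w,l)=\frac{n+2}4+\rho(n)-\varphi(n)u^2,\qquad\rho(n)=\frac{3n-2}{4(n-1)^2},\quad\varphi(n)=\frac n{4(n-1)^2}.$$

With $\psi(n)=\varphi(n)-\varphi(n+2k)$, the pair's contribution to $\Delta$ is

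$$g(k,k)+g(w,l)-g(k+w,k+l)=\tfrac12+\rho(2k)+\rho(n)-\rho(n+2k)-\psi(n)u^2.$$

When $u=0$, this lies in $[1/2,1]$. For $m\ge3$, the pairs that are not ordinary contribute $1/4$ in total in $h$. Hence, when all ordinary pairs but one have $u=0$,

$$\Delta=P(n)-\psi(n)u^2,$$

where $n$ and $u$ refer to the remaining pair. For real $n\in[2k,3k]$ we have $P=\Theta(2^m)$ and $\psi=\Theta(1/k)$, and both have derivatives that are $O(k^{-2})$. The threshold $u^*(n)=\sqrt{P(n)/\psi(n)}$ is therefore $\Theta(\sqrt{2^mk})$. Its derivative is $O(\sqrt{2^m/k})$, which is at most $1/2$ in absolute value.

*The continuation.* Take the ordinary pairs one at a time. Present $(z,1)$ for $k$ periods, with a success if $e=u^*(n)-u\ge2$ and a failure otherwise. Then present it for $k$ more periods with the opposite outcomes, which restores $u=0$. The whole construction takes at most $3k2^m\le T$ periods, and any remaining periods are filled arbitrarily.

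In the first $k$ periods of a pair, a success lowers $e$ and a failure raises it, in each case by an amount in $[1/2,3/2]$. Thus $e$ stays positive, and it falls below 2 within $2u^*(2k)\le k/2$ periods. From then on $e<7/2$, and $e<2$ at least once in every four periods. So each pair provides $\Omega(k)$ periods with $0<e<2$.

In these periods $\Delta=\psi e(u^*+u)$ is positive and $O(\sqrt{2^m/k})$, so $0<\Delta<1$. The agent in $h$ therefore omits variable $m$. The agent in $h'$ includes it: for $m\ge3$ the precedent lowers $\Delta$ by $g(1,k)>1$, and for $m=1$ it replaces $u$ by $u+2>u^*$. Consequently

$$p_t'-p_t\ge\frac u{2n}-\frac u{2(n+2k)}=\Omega\!\left(\sqrt{2^m/k}\right).$$

Summing over $\Omega(2^mk)$ such periods gives $\Omega(2^m\sqrt{2^mk})=\Omega(2^m\sqrt T)$. □
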